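# Verifiable Differentially Private Counting from One Committed Triple over a Large Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable differential privacy lets an auditor check that a released count carries correctly sampled noise. With $m$ mutually distrustful provers, Park and Fan obtain error $O(1/\epsilon)$ by sampling the noise in shared form. Their protocol consumes committed Beaver triples over $\mathbb Z_q$, and the number of triples per count grows with $m$, $1/\epsilon$ and $1/\delta$.

We show that one triple is enough when $\kappa=\log q$ is large. We keep their model of ideal triples and ideal bit proofs. The numbers of clients $n$, provers $m$ and counts $R$, as well as $1/\epsilon$, may be any polynomials in $\kappa$. Under the discrete-logarithm assumption, our protocol realizes the discrete Laplace mechanism up to negligible error. It is sound if the verifier is honest and zero knowledge if one prover is honest. A single triple serves any $o(\kappa/\log^2\kappa)$ counts.

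For constant $\epsilon$ and $n=\kappa^{\Theta(1)}$, the protocol uses $O(\lceil R\log n/\kappa\rceil)$ triples, independently of $m$. We prove a matching lower bound for statistically simulatable protocols whose target mechanism depends only on the counts. The results are asymptotic and concern preprocessing. The number of bit proofs is polynomial and is not improved.

## 1 Introduction

Differential privacy (DP) [15] protects a count by adding noise to it. The noise must stay secret, so a dishonest server can pass off a manipulated answer as an unlucky sample. Verifiable DP [5] prevents this by having the servers prove that they followed the mechanism. If each of $m$ provers adds its own noise, however, the error grows by a factor of $\sqrt m$ [5, 27].

Park and Fan [24] remove this factor. In their mechanism **SN-VLM**, the provers hold additive shares of one noise sample, and a verifier audits the sampling through Pedersen commitments. Each count consumes $\Theta(mt_0\log(t_0/\delta))$ committed Beaver triples, where $t_0=\Theta(\log(\epsilon^{-1}\log\delta^{-1}))$ [24, Theorem 6]. The triples come from an ideal preprocessing functionality, which they identify as the main limitation of their work.

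We ask how much of this preprocessing is needed. Our answer is stated in bits: a triple over $\mathbb Z_q$ supplies $\log q$ bits of correlation, and a count with constant $\epsilon$ uses $\Theta(\log n)$ of them.

### 1.1 Our Contributions

Throughout, $\kappa=\log q$ is sufficiently large and $n,m,R,1/\epsilon$ are at most polynomial in $\kappa$. Triples and bit proofs are ideal, and binding rests on the discrete-logarithm assumption.

- **A One-Triple Mechanism:** The Packed Verifiable Laplace Mechanism (**P-VLM**) realizes the $\epsilon$-DP discrete Laplace mechanism up to negligible error (Theorem 1). One triple suffices for one count, and indeed for $o(\kappa/\log^2\kappa)$ counts (Corollary 1).
- **Batch Complexity:** For $n=\kappa^{\Theta(1)}$ and constant $\epsilon$, **P-VLM** releases $R$ counts with $O(\lceil R\log n/\kappa\rceil)$ triples. For constant $m$, the same bound holds down to $\epsilon=n^{-O(1/\log\log\kappa)}$ (Corollary 2).
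- **A Matching Lower Bound:** Suppose a protocol is statistically simulatable from an $(\epsilon,\mathsf{negl})$-DP function of the counts. If its expected error is $\alpha$, it needs at least $(R/\kappa)\log\frac{n}{62(1+\alpha)}$ triples (Theorem 3).
- **A Lower Bound from Privacy Alone:** Suppose only that coalitions omitting a prover have statistically DP views. For $n\ge m/\epsilon$ and small $\delta$, at least $(R/\kappa)\log\frac{\sqrt m}{44(1+\epsilon\alpha)}$ triples are still needed (Theorem 4).

### 1.2 Technical Overview

**From One Triple to Many.** A product of small integers does not wrap around modulo $q$. A masked opening therefore turns a triple modulo $q$ into a triple for a smaller modulus of our choice. We choose a modulus with many coprime factors and split the triple by the Chinese remainder theorem. Doing this twice makes a multiplication modulo a small prime $\ell$ cost $O(\log\ell)$ of the original $\kappa$ bits, on average.

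**From Small Primes to Noise.** The noise must end up shared modulo a number larger than $n$. The target rate allows only a constant number of multiplications of that size per count. We therefore sample the digits of the noise modulo a small prime, and then lift a few bits to a power of that prime. An expander routes the rare large samples into a shorter list, so that for constant $\epsilon$ only $O(1)$ bits per sample are lifted.

**Verification and Lower Bounds.** Each prover's messages are determined by its committed shares and by a committed random tape that the verifier rerandomizes. Bit proofs suffice to audit this computation. For the lower bounds, we use the fact that communication cannot increase total correlation. An accurate private count leaves the inputs of different groups of parties correlated given the transcript, and the triples must pay for that correlation.

### 1.3 Related Work

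**Verifiable DP.** Biswas and Cormode [5] give verifiable counting with binomial noise, and Sun and He [27] use discrete Laplace noise. Both add one sample per prover. Sabater et al. [26] sample shared noise with identifiable cheaters. Wang et al. [28] verify noise among three servers with an honest majority. The closest work is [24], whose model and input stage we adopt.

**Secure Noise Sampling.** Dwork et al. [14] sample a geometric variable through its independent binary digits. Champion, shelat and Ullman [9] amortize biased coins over a batch. Later samplers reduce rounds or concrete cost [16, 18, 23]. We use the digit decomposition of [14] and the square-root coins of Damgård et al. [12].

**Packing, Routing and Monotones.** Changing the modulus of a sharing with statistical masks is standard [1]. So are residue number systems in secure computation [17] and embeddings of many small products in a large one [6]. Our bit lift is classical Hensel lifting of idempotents, and our routing follows the idea of self-routing concentrators [25]. The audit is the compiler of [20] with the NAND test of [21]. Total correlation is a known secrecy monotone [8], and entropy arguments bound the cost of oblivious-transfer reductions [13, 29]. The walk between inputs in Theorem 3 adapts a classical argument about private computation [22]. Without preprocessing, square-root lower bounds for summation go back to [4, 10].

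**Gap and Our Contribution.** The samplers above are designed to save gates, rounds or communication. We know of no earlier work that determines how many triples verifiable counting needs. Our contribution is the rate in Theorem 2 and the lower bounds that apply in the presence of triples.

## 2 Preliminaries

**Notation.** The parties are clients $Cli_1,\dots,Cli_n$, provers $Pv_1,\dots,Pv_m$ and a verifier $Vfr$, with $n,m\ge2$. Logarithms are binary, and distance means total variation distance. The privacy parameter $\epsilon\in(0,1]$ is rational.

For the construction, $n,m,R,1/\epsilon\le\kappa^{O(1)}$ and $\kappa=\log q$ is sufficiently large. The statistical parameter is an integer $\sigma$ with $\sigma=\omega(\log\kappa)$ and $\sigma\le\kappa/12$. We write $\approx$ for distance at most $\mathrm{poly}(\kappa)2^{-\sigma}$.

### 2.1 Additive sharing, commitments and triples

A sharing of $x$ modulo $M$ is a tuple $(x_1,\dots,x_m)$ with sum $x$ modulo $M$, where $Pv_j$ holds $x_j$. To *open* it, the provers broadcast their shares. A *triple modulo $M$* consists of sharings of $u$, $v$ and $uv$. One triple allows a multiplication of shared values $x,y$ that opens only the *Beaver differences* $x-u$ and $y-v$ [3]. Linear operations are free, and a Boolean gate on shared bits takes at most one multiplication.

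Pedersen commitments $\mathsf{Com}(x;r)=g^xh^r$ lie in a group of prime order $q$. They are perfectly hiding, and binding under the discrete-logarithm assumption. We use the two ideal functionalities of [24].

- $\mathcal F_{\mathsf{VCT}}$ deals uniformly random sharings of $u,v,uv$ for uniform $u,v\in\mathbb Z_q$. It publishes a commitment to each share and gives the opening to the holder of that share, as in [2].
- $O_{\mathsf{OR}}$ receives a public commitment and a private opening. It announces whether the opening is valid and its value is a bit.

We write $T$ for the number of calls to $\mathcal F_{\mathsf{VCT}}$.

### 2.2 Verifiable DP and threat model

Client $i$ holds $x_i\in\{0,1\}^R$, and the counts are $Q_r(X)=\sum_i x_{ir}$. Neighboring databases differ in one entry, so $R=1$ is the setting of [24]. A mechanism is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.

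A *geometric* variable has $\Pr[G=k]=(1-e^{-\epsilon})e^{-\epsilon k}$ for $k\ge0$. Our target is $\mathcal M_{\mathsf{Lap}}(X)=Q(X)+Z$, where $Z_r=G_r-G'_r$ and all $2R$ geometric variables are independent. Since $\Pr[Z_r=z]\propto e^{-\epsilon|z|}$, this mechanism is $(\epsilon,0)$-DP and $\mathbb E|Z_r|=1/\sinh\epsilon\le1/\epsilon$.

The parties have private channels and a broadcast channel, and the output is public. A coalition is *admissible* if it omits at least one prover. It may contain the verifier and any clients.

**Definition 1 (Simulatability).** A protocol is *$\nu$-simulatable* for $\mathcal M$ if the following holds when everyone follows it. For each admissible coalition $C$ there is a randomized map $\mathsf{Sim}$ such that, for every $X$, the pair (view of $C$, output) is within $\nu$ of $(\mathsf{Sim}(X_C,Y),Y)$. Here $Y\sim\mathcal M(X)$, and $X_C$ lists the inputs of the clients in $C$.

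**Definition 2 (Verifiable realization).** A protocol *verifiably realizes* $\mathcal M$ with error $\nu$ if it is $\nu$-simulatable and has the following properties.

- *Completeness.* An honest execution is always accepted.
- *Soundness.* Let the verifier be honest, and let any provers and clients form a probabilistic polynomial-time (PPT) coalition. Let $X$ consist of the inputs validated by $O_{\mathsf{OR}}$. The execution can be coupled with a variable $Y$, of law $\mathcal M(X)$ given $X$, so that an output other than $Y$ is accepted with probability at most $\nu+\mathsf{negl}(\kappa)$.
- *Zero knowledge.* Every malicious admissible PPT coalition has a PPT simulator. The simulator plays the ideal functionalities, supplies the corrupted clients' inputs, and receives one sample of $\mathcal M(X)$. Its output is within $\nu+\mathsf{negl}(\kappa)$ of the coalition's real view.

As in [24], a corrupted prover can abort. Soundness does not condition on acceptance.

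## 3 Packed Triple Generation

We first analyze *plain executions*, in which all provers follow their instructions and commitments are ignored. One prover $Pv_*$ has a uniform random tape, and the other tapes are arbitrary and fixed. The *view* consists of those other tapes, the other provers' shares from $\mathcal F_{\mathsf{VCT}}$, and all broadcasts.

A list of triples is *fresh* if all their first and second components are uniform and mutually independent, and are jointly independent of the current view and the unread part of the tape of $Pv_*$.

### 3.1 Switching the modulus

Let $M\ge(2^\sigma M')^2$. The protocol **Switch** converts a triple modulo $M$ into a triple modulo $M'$.

1. Each $Pv_j$ draws integers $a_j,b_j\in[0,M')$ and $\mu_j\in[0,2^\sigma m^2M'^2)$. Let $a,b,\mu$ be the sums of these over the integers.
2. The provers treat their draws as shares modulo $M$, multiply $a$ by $b$, and open $D=ab+\mu$.
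3. Each $Pv_j$ outputs $a_j$, $b_j$ and $\mathbf 1[j=1]D-\mu_j$, reduced modulo $M'$.

**Lemma 1 (Switching).** *In a plain execution, **Switch** always outputs a triple modulo $M'$. Applying it to one member of a fresh list gives a state that is $\approx$ a state with a fresh list.*

### 3.2 Lanes and weight

Set
$$t=\lceil\log(\sigma/\epsilon)\rceil,\qquad \lambda=\lceil3\log\sigma\rceil,\qquad B=2^\lambda,\qquad \Lambda=\log(n\sigma/\epsilon).$$
Choose distinct primes $\ell_1,\dots,\ell_\sigma\in(2B,4B]$, which exist by the prime number theorem. Let $E\ge1$ be the least power of two with $(2B)^E>2(n+2^t)$. Then $E\log(4B)=O(\Lambda)=o(\sigma)$.

The provers run $\sigma$ *lanes* with a common schedule. Lane $i$ computes modulo the powers $\ell_i^a$ with $a\le E$. A multiplication with exponent $a$ has *weight* $a\log(4B)$. The weight is $O(\log\sigma)$ for $a=1$ and is always $O(\Lambda)$.

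**Lemma 2 (Packing).** *Suppose the schedule of one lane has total weight $W$. There is a protocol **Pack** that uses at most $\lceil48\sigma W/\kappa\rceil$ triples modulo $q$ and supplies a triple for every multiplication in every lane. In a plain execution, the resulting state is $\approx$ a state in which these triples are fresh.*

Lemmas 1 and 2 are proved in Appendix A.1.

## 4 Packed Verifiable Laplace Mechanism (P-VLM)

Pad $R$ to a multiple of $\sigma B$ and divide the counts equally among the lanes. Each lane generates its geometric variables in blocks of $B$. In this section $\ell$ is the prime of a lane and $p=\ell^E$. We write $p_r$ for the value of $p$ in the lane of count $r$.

### 4.1 Sampling and lifting

**Lemma 3 (Sampling).** *There is a protocol **Sample** that uses $O(B(t+\lambda^2))$ multiplications modulo $\ell$ and outputs sharings of the binary digits of $B$ integers in $[0,2^t)$. Besides Beaver differences, it opens only squares of random field elements. In a plain execution, the squares and the integers are functions of the tapes, and*
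$$(\text{squares},\ \text{integers})\approx(\text{squares},\ G_1,\dots,G_B),$$
*where the $G_i$ are independent geometric variables that are also independent of the squares.*

**Lemma 4 (Lifting).** *Suppose the digits of $B$ integers in $[0,2^t)$ are shared modulo $\ell$. Each of the following protocols computes sharings of these integers modulo $p$.*

1. ***RouteLift** has weight $O(B\Lambda\log(2/\epsilon)+Bt\log\sigma)$ and opens only Beaver differences. It is correct whenever the integers sum to at most $4B/\epsilon$.*
2. ***CarryLift** has weight $O(B\Lambda\log m+Bmt\log\sigma)$ and is always correct. Besides Beaver differences, it opens $G+\sum_j\rho_j \bmod 2^t$ for each integer $G$, where $Pv_j$ draws a new uniform $\rho_j\in[0,2^t)$.*

The *noise stage* runs **Pack**, then **Sample**, then whichever lift has the smaller weight. For each count it subtracts two of the lifted integers. This gives a shared value $z_r$ modulo $p_r$, with shares $z_{rj}\in[0,p_r)$.

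**Lemma 5 (Hidden noise).** *Let $V$ be the view in a plain execution of the noise stage. Then $(V,(z_r)_r)\approx(V,(Z_r\bmod p_r)_r)$, where $Z$ is the noise of $\mathcal M_{\mathsf{Lap}}$ and is independent of $V$.*

### 4.2 The mechanism and its guarantees

**Lemma 6 (Audit).** *Using $O_{\mathsf{OR}}$ and no triples, a prover can show that committed values satisfy a public polynomial-size Boolean circuit. An honest prover always passes and publishes only fresh commitments. From the oracle queries of any passing prover, one can efficiently compute either openings that satisfy the circuit or a violation of binding.*

Figure 1 gives the full protocol. All parties check every verdict of $O_{\mathsf{OR}}$. From Line 2 on, they abort after any failed check or malformed message.

| Line | Action |
|---|---|
| 1 | Each $Cli_i$ shares every $x_{ir}$ uniformly modulo $q$. It publishes commitments $X_{irj}$ to the shares $x_{irj}$, sends the openings to $Pv_j$, and submits $\prod_jX_{irj}$ to $O_{\mathsf{OR}}$. A client that fails is dropped. A prover aborts if it lacks a valid opening from a remaining client. $Pv_j$ sets $s_{rj}=\sum_ix_{irj}$, which is committed in $\prod_iX_{irj}$. |
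| 2 | Each $Pv_j$ commits to the bits of a random string $\tau_j$ and submits them to $O_{\mathsf{OR}}$. Then $Vfr$ broadcasts random strings $\phi_j$. The tape of $Pv_j$ is $\tau_j\oplus\phi_j$. |
| 3 | The parties call $\mathcal F_{\mathsf{VCT}}$ $T$ times, as required by **Pack**. |
| 4 | The provers run the noise stage on their tapes. |
| 5 | Each prover shows by Lemma 6 that its broadcasts in Line 4 are the ones prescribed by its tape, its triple shares and the earlier broadcasts. |
| 6 | Each $Pv_j$ reads $\mu_{rj}\in[0,2^\sigma)$ from its tape and broadcasts $y_{rj}=s_{rj}+z_{rj}+p_r\mu_{rj}\bmod q$. It shows by Lemma 6 that these values are correct. |
| 7 | $Vfr$ computes $\sum_jy_{rj}\bmod q$ in $[0,q)$ and outputs its residue modulo $p_r$ in $(-p_r/2,p_r/2)$. |

Figure 1: Packed Verifiable Laplace Mechanism (**P-VLM**).

Lines 2–5 do not use the inputs, so deviations in the noise stage are caught before anything about the inputs is sent. In Line 6, the term $p_r\mu_{rj}$ hides the number of times the sum wraps around modulo $p_r$.

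**Theorem 1 (Verifiability and privacy of P-VLM).** *Assume the parameter ranges of Section 2, ideal $\mathcal F_{\mathsf{VCT}}$ and $O_{\mathsf{OR}}$, and the binding of Pedersen commitments. Then **P-VLM** runs in polynomial time and verifiably realizes $\mathcal M_{\mathsf{Lap}}$ with error $\nu=\mathrm{poly}(\kappa)2^{-\sigma}$. An honest execution has expected error at most $1/\epsilon+\mathsf{negl}(\kappa)$ per count. The view of every admissible PPT coalition is $(\epsilon,\mathsf{negl}(\kappa))$-DP in the entries of the honest clients.*

Lemmas 3–5 are proved in Appendix A.2. Lemma 6 and Theorem 1 are proved in Appendix A.3.

## 5 Preprocessing Complexity

### 5.1 Upper bound

**Theorem 2 (Triple complexity).** *For the parameter ranges of Section 2 and an absolute constant $C$, **P-VLM** uses*
$$T\le\left\lceil\frac{C(R+\sigma^4)\beta}{\kappa}\right\rceil,\qquad \beta=\min\bigl\{\Lambda\log(2/\epsilon),\ \Lambda\log m+mt\log\sigma\bigr\}+\log^3\sigma .$$

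**Corollary 1 (One triple).** *Let $n,m,1/\epsilon\le\kappa^{O(1)}$ and let $\kappa$ be sufficiently large. With $\sigma=\lceil\log^2\kappa\rceil$, **P-VLM** uses one triple whenever $R=o(\kappa/\log^2\kappa)$. With $\sigma=\lfloor\kappa^{1/5}\rfloor$, it uses one triple whenever $R=o(\kappa/\log^3\kappa)$, and then $\nu=2^{-\Omega(\kappa^{1/5})}$.*

### 5.2 Lower bounds

The next two theorems apply to any finite synchronous protocol with private channels, broadcast, private and public coins, $O_{\mathsf{OR}}$, and at most $T$ calls to $\mathcal F_{\mathsf{VCT}}$. They use only honest executions and need no asymptotic assumption. We say that a protocol has *error $\alpha$* if its output satisfies $\mathbb E|Y_r-Q_r(X)|\le\alpha$ for all $X$ and $r$.

**Theorem 3 (Lower bound under simulatability).** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP with $\epsilon\le1$, and suppose the law of $\mathcal M(X)$ depends only on $Q(X)$. Suppose a protocol with error $\alpha$ is $\nu$-simulatable for $\mathcal M$, where $(8\nu+\delta)Rn\log n\le1$. Then*
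$$T\log q\ \ge\ R\log\frac{n}{62(1+\alpha)}.$$

**Theorem 4 (Lower bound under privacy alone).** *Let $\epsilon\le1$, $n\ge m/\epsilon$ and $\delta\le\epsilon/(11\log m)$. Suppose a protocol has error $\alpha$, and the view of every admissible coalition is $(\epsilon,\delta)$-DP in the entries of the clients outside it. Then*
$$T\log q\ \ge\ R\log\frac{\sqrt m}{44(1+\epsilon\alpha)}.$$

**Corollary 2 (Optimal number of triples).** *Let $n=\kappa^{\Theta(1)}$ and $m,R\le\kappa^{O(1)}$. Suppose either that $\epsilon$ is constant, or that $m$ is constant and $\log(1/\epsilon)=O(\log n/\log\log\kappa)$. Consider protocols with error $O(1/\epsilon)$ that are $\mathsf{negl}(\kappa)$-simulatable for an $(\epsilon,\mathsf{negl}(\kappa))$-DP mechanism depending only on the counts. The least number of triples used by such a protocol is*
$$\Theta\left(\left\lceil\frac{R\log n}{\log q}\right\rceil\right),$$
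*and **P-VLM** attains this order.*

Appendices A.4 and A.5 contain the proofs. Table 1 compares the mechanisms.

| Mechanism | Expected error | Triples for $R$ counts |
|---|---|---|
| **VDDLM** [27] | $\Theta(\sqrt m/\epsilon)$ | $0$ |
| **SN-VLM** [24] | $\Theta(1/\epsilon)$ | $\Theta(Rmt_0\log(t_0/\delta))$ |
| **P-VLM** | $\le1/\epsilon+\mathsf{negl}$ | $O(\lceil R\log^2\kappa/\kappa\rceil)$; exactly $1$ for $R=1$ |
| **P-VLM**, regimes of Corollary 2 | $\le1/\epsilon+\mathsf{negl}$ | $\Theta(\lceil R\log n/\kappa\rceil)$ |

Table 1: Preprocessing for large $\kappa$ and polynomially bounded parameters. **P-VLM** uses $\sigma=\lceil\log^2\kappa\rceil$.

## 6 Conclusion and Limitations

Over a large field, one committed triple is enough for verifiable counting with the error of a trusted curator. For batches, Corollary 2 determines the number of triples up to a constant factor in two regimes. When $m$ and $1/\epsilon$ both grow, a gap remains. It is at most $O(\log\kappa)$ if $n=\kappa^{\Theta(1)}$ and $\epsilon n\ge n^{\Omega(1)}$.

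The construction is asymptotic. The constants and the $\sigma^4$ term prevent a one-triple instance over a 256-bit group, and we claim no gain in running time. The audits use polynomially many calls to $O_{\mathsf{OR}}$, and our proofs read the openings given to that oracle. A concrete instantiation would therefore need proofs of knowledge. The protocol does not guarantee output delivery.

The lower bounds concern statistical privacy against coalitions that may include clients. They do not apply to protocols that are only computationally private, since those can generate triples with public-key cryptography.

## References

[1] J. Algesheimer, J. Camenisch, V. Shoup. Efficient computation modulo a shared secret with application to the generation of shared safe-prime products. CRYPTO 2002.

[2] C. Baum, I. Damgård, C. Orlandi. Publicly auditable secure multi-party computation. SCN 2014.

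[3] D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.

[4] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

[5] A. Biswas, G. Cormode. Interactive proofs for differentially private counting. CCS 2023.

[6] A. Block, H. Maji, H. Nguyen. Secure computation based on leaky correlations: High resilience setting. CRYPTO 2017.

[7] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.

[8] N. Cerf, S. Massar, S. Schneider. Multipartite classical and quantum secrecy monotones. Physical Review A 66, 2002.

[9] J. Champion, a. shelat, J. Ullman. Securely sampling biased coins with applications to differential privacy. CCS 2019.

[10] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

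[11] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[12] I. Damgård, M. Fitzi, E. Kiltz, J. B. Nielsen, T. Toft. Unconditionally secure constant-rounds multi-party computation for equality, comparison, bits and exponentiation. TCC 2006.

[13] Y. Dodis, S. Micali. Lower bounds for oblivious transfer reductions. EUROCRYPT 1999.

[14] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.

[15] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[16] R. Eriguchi, A. Ichikawa, N. Kunihiro, K. Nuida. Efficient noise generation protocols for differentially private multiparty computation. IACR ePrint 2022/1391.

[17] T. K. Frederiksen, J. Lindstrøm, M. W. Madsen, A. D. Spangsberg. A new approach to efficient and secure fixed-point computation. IACR ePrint 2024/035.

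[18] Y. Fu, T. Wang. Revisiting continuous noise sampling for multi-party differential privacy. arXiv:2608.27766, 2026.

[19] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, 2013.

[20] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[21] J. Groth, R. Ostrovsky, A. Sahai. Perfect non-interactive zero knowledge for NP. EUROCRYPT 2006.

[22] E. Kushilevitz. Privacy and communication complexity. SIAM Journal on Discrete Mathematics 5(2), 1992.

[23] F. Meisingseth, C. Rechberger, F. Schmid. Accelerating multiparty noise generation using lookups. IACR ePrint, 2025.

[24] S. Park, C. Fan. Shared-noise mechanisms for verifiable differentially private counting. NeurIPS 2026.

[25] N. Pippenger. Self-routing superconcentrators. Journal of Computer and System Sciences 52(1), 1996.

[26] C. Sabater, F. Hahn, A. Peter, J. Ramon. Private sampling with identifiable cheaters. PoPETs 2023(2).

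[27] H. Sun, X. He. VDDP: Verifiable distributed differential privacy under the client-server-verifier setup. arXiv:2504.21752, 2025.

[28] F. Wang, J. Mao, Y. Cao, W. Song, C. Chen, K.-L. Ong. Verifiable differential privacy for secure aggregation in malicious settings. arXiv:2612.01647, 2026.

[29] S. Winkler, J. Wullschleger. On the efficiency of classical and quantum oblivious transfer reductions. CRYPTO 2010.

## A Formal Proofs

A prover draws from $[0,M)$ by reducing $\lceil\log M\rceil+\sigma$ tape bits modulo $M$. Each draw is within $2^{-\sigma}$ of uniform and there are polynomially many, so we treat the draws of $Pv_*$ as uniform.

In a plain execution, the view determines every share not held by $Pv_*$. Hence the view and a shared value together determine the share of $Pv_*$. In particular, an opening adds nothing to the view beyond the opened value.

### A.1 Packed triples

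**Proof of Lemma 1.** For large $\kappa$ we have $2m^3\le2^\sigma$, so
$$ab+\mu<m^2M'^2+2^\sigma m^3M'^2\le2^{2\sigma}M'^2\le M.$$
Thus $D=ab+\mu$ holds over the integers, and the third output shares sum to $ab$ modulo $M'$.

The *state* consists of the view, the values of the listed triples, and the unread tape of $Pv_*$. It determines the rest of the execution, so errors from successive calls add up.

By freshness, the two Beaver differences are uniform. They are independent of the old view, the other triples and the tape of $Pv_*$ that was unread before the call. The mask $\mu_*$ enters the new state only through $D$, and it is uniform on an interval of length greater than $2^\sigma ab$. Replacing $D$ by $\mu$ therefore changes the law of the state by at most $2^{-\sigma}$. After this replacement, $(a_*,b_*)$ is independent of the new view, the other triples and the remaining tape. So $(a,b)\bmod M'$ is uniform and independent of them. ∎

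**Proof of Lemma 2.** By the Chinese remainder theorem, a triple modulo a product of pairwise coprime integers splits locally into one triple for each factor. This splitting preserves freshness.

Let $u=\lfloor\kappa/(12\sigma)\rfloor\ge\kappa/(24\sigma)$. For $k\le u$, let $P_k$ be the least power of the $k$-th prime that is at least $2^{4\sigma}$. That prime is below $2^\sigma$, so $P_k\le2^{5\sigma}$. Therefore
$$\Bigl(2^\sigma\prod_kP_k\Bigr)^2\le2^{2\sigma+10\sigma u}\le q .$$
We can thus switch a triple modulo $q$ to the modulus $\prod_kP_k$ and split it. Each of the $u$ pieces can then be switched to any modulus that is at most $2^\sigma$.

Consider a step of the schedule with weight $w$, which is an integer with $w\le\sigma$. Its $\sigma$ moduli are pairwise coprime and each is at most $2^w$. Group them into bundles of at most $\lfloor\sigma/w\rfloor$ moduli. Each bundle has product at most $2^\sigma$, and $2w$ bundles suffice.

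The whole schedule therefore has at most $2W$ bundles. Switch one piece to the product of each bundle and split it. This uses $\lceil2W/u\rceil\le\lceil48\sigma W/\kappa\rceil$ triples modulo $q$. The initial triples are fresh, and Lemma 1 is applied polynomially many times. ∎

### A.2 The noise stage

**Proof of Lemma 3.** We construct fair coins, then sparse biased bits, then geometric variables. We use the following fact [14]. If $\Pr[\Gamma=k]=(1-s)s^k$, then the binary digits of $\Gamma$ are independent, and digit $k$ equals one with probability $s^{2^k}/(1+s^{2^k})$.

*Fair coins.* To obtain $J\ge\sigma$ coins, the provers draw $3J$ shared uniform elements $x\in\mathbb Z_\ell$ and open their squares. If $x^2\neq0$, let $y$ be a canonical square root of $x^2$. Then $(x/y+1)/2$ is a shared bit, and given all the squares these bits are independent and fair. The provers keep the first $J$ of them and pad with zeros if there are too few. Padding is needed with probability at most $2^{3J}\ell^{-2J}\le2^{-\sigma}$. An opened nonsquare, which arises only after a deviation, is treated as zero. All later steps are deterministic functions of the coins.

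*Sparse bits.* Let $0<\eta\le1/B$. We generate a vector that is $\approx$ a vector of $B$ independent $\mathrm{Bernoulli}(\eta)$ bits, using $O(B)$ coins and multiplications. For $\eta=0$ we output zeros.

In an infinite Bernoulli sequence, the $i$-th one has position $P_i=\sum_{k\le i}(\Gamma_k+1)$. The gaps $\Gamma_k$ are independent and have the law above with $s=1-\eta$. The first $B$ positions contain more than $\sigma$ ones with probability at most $\binom B{\sigma+1}B^{-\sigma-1}\le2^{-\sigma}$. So it suffices to generate $\sigma$ gaps.

For each gap we sample its lowest $\lambda$ digits and the indicator of $\Gamma_k\ge B$. These $\lambda+1$ bits are independent. We sample each within $2^{1-\sigma}$ by comparing $\sigma$ coins with a public threshold. A Boolean circuit then computes $w_i=P_i$ if $P_i\le B$, and $w_i=0$ otherwise. This takes $O(\sigma^2\lambda)=O(B)$ coins and gates in total.

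It remains to compute the indicator vector $\xi\in\{0,1\}^B$ of the nonzero $w_i$, which are distinct. Over $\mathbb Z_\ell$, compute $\Phi(x)=\prod_{i\le\sigma}(1-w_ix)$ with $O(\sigma^2)$ multiplications. As formal power series,
$$-\frac{\Phi'(x)}{\Phi(x)}=\sum_{k\ge1}\Bigl(\sum_iw_i^k\Bigr)x^{k-1}=\sum_{k\ge1}\Bigl(\sum_{a=1}^B\xi_aa^k\Bigr)x^{k-1}.$$
Since $\ell>2B$, evaluation and interpolation multiply two polynomials of degree below $K\le B$ with $2K-1$ multiplications. Newton's iteration $F\leftarrow F(2-\Phi F)$, started at $F=1$, doubles the precision of $1/\Phi$ at each step [19]. The first $B$ coefficients of the series therefore cost $O(B)$ multiplications. The matrix $(a^k)_{k,a\in[B]}$ is invertible modulo $\ell$, so $\xi$ is a public linear function of those coefficients.

*Geometric variables.* A geometric variable is at least $2^t$ with probability at most $e^{-\sigma}$. Its digit $k$ has parameter $\theta_k=1/(1+e^{\epsilon2^k})$. For each $k<t$, we generate digit $k$ of all $B$ variables from one sparse vector $\xi$ and independent bits $c_1,\dots,c_B$.

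- Suppose $\epsilon2^k\le1/B$. Take fair $c_a$ and $\eta=1-2\theta_k=\tanh(\epsilon2^{k-1})\le1/B$. Then $c_a(1-\xi_a)$ has parameter $\theta_k$. The cost is $O(B)$.
- Otherwise, fix a nonnegative multiple $\hat\theta$ of $1/(4B)$ in $[\theta_k-1/(2B),\theta_k]$. Sample $c_a\sim\mathrm{Bernoulli}(\hat\theta)$ from $\lambda+2$ coins, and take $\eta=(\theta_k-\hat\theta)/(1-\hat\theta)\le1/B$. Then $c_a\vee\xi_a$ has parameter $\theta_k$. The cost is $O(B\lambda)$.

In the second case $1/B<\epsilon2^k<\sigma$, which holds for $O(\lambda)$ values of $k$. The total cost is $O(B(t+\lambda^2))$, and the sampling errors sum to $\mathrm{poly}(\kappa)2^{-\sigma}$. ∎

The next proof uses one external result.

**Fact 1 (Lossless expanders [7]).** *There are constants $d\in\mathbb N$ and $\gamma\in(0,1/2)$ with the following property. For every power of two $K\ge1/\gamma$, one can construct in polynomial time a bipartite multigraph with $K$ left vertices of degree $d$ and $K/2$ right vertices, in which every set $S$ of at most $\gamma K$ left vertices has at least $3d|S|/4$ neighbors.*

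**Proof of Lemma 4.** *Lifting one bit.* Let a bit $b$ be shared modulo $M$. Read modulo $M^2$, the same integer shares sum to $b+cM$ for some integer $c$. The polynomial $f(x)=3x^2-2x^3$ satisfies $f(b)=b$ and $f'(b)=0$. Hence
$$f(b+cM)\equiv b\pmod{M^2}.$$
So two multiplications modulo $M^2$ give a sharing of $b$ modulo $M^2$. Applying this with $M=\ell,\ell^2,\ell^4,\dots$ lifts $b$ to the modulus $p$. The weights form a geometric series with sum $O(\Lambda)$.

*RouteLift.* Let $A=4B/\epsilon$. We recursively lift a list $v_1,\dots,v_K$ of $t$-bit integers with sum at most $A$, starting from $K=B$.

Set $k=\lceil\log(A/(\gamma K))\rceil$. Write $v_i=\mathrm{lo}_i+\mathrm{hi}_i$ with $\mathrm{lo}_i=v_i\bmod2^k$, and lift the digits of every $\mathrm{lo}_i$. The set $S=\{i:\mathrm{hi}_i>0\}$ has size at most $A/2^k\le\gamma K$. If $\gamma K<1$, then $S$ is empty and the recursion stops.

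Otherwise, match $S$ into the right side of the graph of Fact 1, in rounds. Let $S'\subseteq S$ be the set of unmatched vertices at the start of a round. Call an edge leaving $S'$ *unique* if no other edge leaving $S'$ has the same right endpoint. Every vertex of $S'$ with a unique edge selects its first one. The endpoint of a selected edge is adjacent to no other vertex of $S'$, so it is never selected again.

By expansion, there are at least $2\cdot\frac34d|S'|-d|S'|=d|S'|/2$ unique edges. So at least half of $S'$ is matched in each round, and $\log K+1$ rounds suffice. A round is a Boolean circuit with $O(K)$ gates. Evaluating these circuits modulo $\ell$ gives a shared selection flag for each edge.

For each right vertex $a$, let $v'_a$ be $\mathrm{hi}_i$ if $i$ is matched to $a$, and zero if no vertex is. The digits of this list take $O(Kt)$ gates, and its sum is at most $A$. Lift $v'$ recursively and lift the $dK$ flags. Then compute, modulo $p$,
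$$v_i=\mathrm{lo}_i+\sum_{\text{edges }(i,a)}\mathrm{flag}_{(i,a)}\,v'_a .$$

At depth $j$ we have $K=B2^{-j}$ and $k=O(\log(2/\epsilon)+j)$. The number of bit lifts and multiplications modulo $p$ is therefore
$$\sum_jO\bigl(B2^{-j}(\log(2/\epsilon)+j)\bigr)=O(B\log(2/\epsilon)).$$
The Boolean circuits have $O(B(\lambda+t))=O(Bt)$ gates in total. This gives the stated weight. The schedule does not depend on the values, so it is the same when the bound on the sum fails.

*CarryLift.* For an integer $G$, each $Pv_j$ draws $\rho_j\in[0,2^t)$. Its digits are regarded as sharings in which all other provers hold zero. A balanced tree of adders, with $O(mt)$ gates, computes the digits of
$$G+\sum_j\rho_j=D+2^tc,\qquad 0\le D<2^t,\quad 0\le c\le m.$$
The provers open the digits of $D$ and lift the $O(\log m)$ digits of $c$. They then form $G=D+2^tc-\sum_j\rho_j$ locally modulo $p$. ∎

**Proof of Lemma 5.** By Lemma 2, we may assume that the triples are fresh after **Pack**. Condition on the view at that time and on the unread tape of $Pv_*$. The operands of each later multiplication are determined by this conditioning and by the triples already consumed. Its own triple is independent of all of these. So the Beaver differences are jointly uniform and independent of the unread tape.

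The other opened values are the squares and, if **CarryLift** is used, the masked integers $D$. These values and the sampled integers are functions of the tapes alone. Because of the masks $\rho_*$, the values $D$ are uniform and independent of the squares and the sampled integers. Lemma 3 now shows that, up to $\approx$, the sampled integers are independent geometric variables that are independent of $V$.

Finally, $\mathbb E\,e^{\epsilon G/2}=1+e^{-\epsilon/2}\le2$. By Markov's inequality, a block has sum above $4B/\epsilon$ with probability at most $2^Be^{-2B}\le2^{-\sigma}$. If no block does, every lift is correct and $z_r\equiv G_r-G'_r\pmod{p_r}$. ∎

### A.3 Security of P-VLM

**Proof of Lemma 6.** Write the circuit with NAND gates, and let it reduce its binary inputs modulo $q$. The prover commits to every wire with fresh randomness and submits each commitment to $O_{\mathsf{OR}}$.

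For bits $a,b,c$, we have $c=\mathrm{NAND}(a,b)$ exactly when $a+b+2c-2\in\{0,1\}$. So for each gate the prover also submits $C_aC_bC_c^2g^{-2}$.

To show that a commitment $C$ contains zero, the prover submits both $C$ and $gC$. This test is applied to the commitment of the output wire divided by $g$. It is also applied to $C^{-1}\prod_kC_k^{2^k}$, for each input commitment $C$ with digit commitments $C_k$.

An honest prover passes all the tests. For any passing prover, compare the openings given to the oracle with those derived by homomorphism. If two values for one commitment differ, binding is violated. Otherwise the wires form an accepting computation, and the zero tests give openings of the input commitments to the encoded values. ∎

**Proof of Theorem 1.** All circuits have polynomial size. An honest execution passes every audit, which gives completeness.

Consider an execution with a PPT coalition. Let $\mathsf{Bad}$ be the event that one of the comparisons of openings below, or in Lemma 6, violates binding. A reduction that plays the honest parties and both functionalities sees all of these openings. So $\mathsf{Bad}$ has negligible probability. It never occurs if everyone follows the protocol.

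The queries in Line 2 define all the tapes. The *reference execution* is the noise stage run correctly on these tapes and on the triples of Line 3. Suppose Line 5 passes and $\mathsf{Bad}$ does not occur. Then the openings extracted in Line 5 agree with those of Lines 2 and 3. By induction on the broadcasts, Line 4 coincides with the reference execution.

*Soundness.* The database $X$ and the strings $\tau_j$ are fixed before the honest verifier chooses the $\phi_j$. So all tapes are uniform and independent of $X$. By Lemma 5, we can couple the execution with noise $Z$, independent of $X$, such that $z_r\equiv Z_r\pmod{p_r}$ and $|Z_r|<2^t$ for all $r$, except with probability $\mathrm{poly}(\kappa)2^{-\sigma}$.

Suppose the verifier accepts and $\mathsf{Bad}$ does not occur. The audit in Line 6 gives openings $s_{rj}$ of $\prod_iX_{irj}$. The clients' queries open the product of these commitments over $j$ to $Q_r(X)$. Hence $\sum_js_{rj}\equiv Q_r(X)\pmod q$, and
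$$\sum_jy_{rj}\equiv Q_r(X)+\sum_j(z_{rj}+p_r\mu_{rj})\pmod q .$$
The right side is a nonnegative integer less than $n+mp_r2^\sigma<q$. So Line 7 computes $Q_r(X)+Z_r$ modulo $p_r$. Since $p_r>2(n+2^t)$, the output is exactly $Q_r(X)+Z_r$.

*Zero knowledge.* The provers and the verifier have no inputs. We may therefore enlarge the coalition to contain the verifier and all provers except one, $Pv_*$, with the added parties behaving honestly.

The simulator runs Lines 1–5 with all honest inputs set to zero, and reads the corrupted clients' inputs from their oracle queries. This part of the simulation is perfect, for three reasons. The shares that the coalition receives from honest clients are uniform. The commitments whose openings it does not receive are uniform and independent of their contents. The behavior of $Pv_*$ in these lines does not depend on the honest inputs.

If no abort has occurred, the simulator obtains $Y=Q(X)+Z$ and computes
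$$\bar s_r=\sum_{i\text{ honest}}\ \sum_{j\ne*}x_{irj}+\sum_{i\text{ corrupted, not dropped}}(x_{ir}-x_{ir*}),\qquad \bar z_r=\sum_{j\ne*}z_{rj},$$
where the $z_{rj}$ come from the reference execution. With a uniform $\mu_{r*}\in[0,2^\sigma)$, it broadcasts
$$y_{r*}=\bigl((Y_r-\bar z_r)\bmod p_r\bigr)+p_r\mu_{r*}-\bar s_r\pmod q. \tag{1}$$
It simulates the last audit of $Pv_*$ with uniform commitments and accepting verdicts. It answers the coalition's oracle queries correctly.

To compare the two experiments, condition on the coalition's coins and on its view of Lines 1–2. Condition also on the later commitments to values held by $Pv_*$, and on the commitment randomness dealt to the coalition. The tape of $Pv_*$ is still uniform and the other tapes are fixed. So the reference execution is a plain execution, with some view $V$.

Until it first deviates, the coalition sees only a function of $V$. Hence $V$ determines the event $\mathsf{Good}$ that Line 4 has no deviation and Line 5 passes. On this event, $V$ also determines the coalition's view through Line 5. Outside $\mathsf{Good}\cup\mathsf{Bad}$, both experiments abort before Line 6 and the views have the same law.

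On $\mathsf{Good}$, Lemma 5 lets us take $z_r\equiv Z_r\pmod{p_r}$ in the real experiment, with $Z$ independent of $V$. There $s_{r*}\equiv Q_r(X)-\bar s_r\pmod q$. The integer $Q_r(X)+z_{r*}$ lies in $[0,2p_r)$ and is congruent to $Y_r-\bar z_r$ modulo $p_r$. So the real message is (1) with $\mu_{r*}$ increased by zero or one. This changes the law by at most $2^{-\sigma}$ per count. The total distance is $\mathrm{poly}(\kappa)2^{-\sigma}+\Pr[\mathsf{Bad}]$.

*Simulatability, error and privacy.* The comparison above holds jointly with $Y$. If everyone follows the protocol, $\mathsf{Bad}$ is impossible and the output equals $Y$ except with probability $\mathrm{poly}(\kappa)2^{-\sigma}$. This gives Definition 1. Outputs have magnitude at most $p_r/2=\mathrm{poly}(\kappa)$, so the expected error is at most $1/\epsilon+\mathsf{negl}(\kappa)$.

The simulator obtains the corrupted inputs independently of the honest inputs and then post-processes $Y$. Its output is therefore $(\epsilon,0)$-DP. The real view is within negligible distance of it, and so is $(\epsilon,\mathsf{negl}(\kappa))$-DP. ∎

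### A.4 Triple complexity

**Proof of Theorem 2.** We have $t\log\sigma=O(\Lambda\log(2/\epsilon)+\log^2\sigma)$ and $\lambda=O(\log\sigma)$. By Lemmas 3 and 4, one block has weight $O(B\beta)$. After padding there are at most $R+2\sigma^4$ counts, so one lane has weight $W=O((R+\sigma^4)\beta/\sigma)$. Lemma 2 gives the bound. ∎

**Proof of Corollary 1.** Both $\Lambda$ and $\log(2/\epsilon)$ are $O(\log\kappa)$. So $\beta=O(\log^2\kappa)$ for the first choice of $\sigma$, and $\beta=O(\log^3\kappa)$ for the second. In both cases $(R+\sigma^4)\beta/\kappa\to0$. ∎

### A.5 Lower bounds

We use standard facts about entropy [11]. The conditional total correlation is
$$\mathrm{TC}(U_1,\dots,U_k\mid W)=\sum_aH(U_a\mid W)-H(U_1,\dots,U_k\mid W).$$
It is the expected Kullback–Leibler divergence of the conditional joint law from the product of its marginals. Hence it does not increase when each $U_a$ is replaced by a function of itself.

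Partition the parties into groups. Let $\Pi$ consist of all public messages, including the output, and all messages between different groups. The union of all groups but one sees the whole of $\Pi$.

**Lemma 7 (Correlation budget).** *If the inputs $U_1,\dots,U_k$ of the groups are independent, then $\mathrm{TC}(U_1,\dots,U_k\mid\Pi)\le T\log q$.*

**Proof.** Let $\Sigma_a$ consist of the inputs, coins and triple shares of group $a$, with all $T$ triples sampled in advance. We may regard public coins, oracle verdicts and commitments to triple shares as broadcasts computed by a single group. This does not change the joint law of the inputs and $\Pi$.

One prover's shares of a triple are uniform on $\mathbb Z_q^3$. All the shares together are uniform on a set of size $q^{3m-1}$. So a triple has total correlation $\log q$ among the provers, and merging provers into groups cannot increase it. Thus $\mathrm{TC}(\Sigma_1,\dots,\Sigma_k)\le T\log q$.

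Let $W$ be a prefix of $\Pi$, and let the next message $F$ come from group $a$. Then $F$ is a function of $(\Sigma_a,W)$. Conditioning on $F$ lowers both $H(\Sigma_a\mid W)$ and $H(\Sigma_1,\dots,\Sigma_k\mid W)$ by exactly $H(F\mid W)$, and it raises no other term. So the total correlation never increases. Finally, $U_a$ is a function of $\Sigma_a$. ∎

**Lemma 8 (Entropy of an estimated integer).** *Let $S$ be an integer variable and let $Y$ be a function of $W$ with $\mathbb E|S-Y|\le\alpha$. Then $H(S\mid W)\le\log(2e(1+\alpha))$.*

**Proof.** Round $Y$ to the nearest integer. The difference from $S$ has expected magnitude at most $b=\alpha+1/2$. Compare its law with the law proportional to $e^{-|z|/b}$ on $\mathbb Z$, whose normalizing sum is at most $1+2b$. Gibbs' inequality bounds the entropy of the difference by $\log(1+2b)+\log e$. ∎

**Proof of Theorem 3.** Let $L=\lfloor n/2\rfloor+1$. The first group contains $Pv_1$, the verifier and $L-1$ clients. The second group contains everyone else. Both groups are admissible, and each sees $\Pi$.

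For $a,b\in\{0,\dots,L-1\}^R$, give the two groups the count vectors $a$ and $b$, encoded in unary. Let $\mathcal P(a,b)$ be the joint law of the output and $\Pi$. Let $\mathcal M_s$ be the law of the target on count vector $s$.

*The transcript law nearly depends only on $a+b$.* Restricting the two simulators to $\Pi$ gives kernels $K_1(a,y)$ and $K_2(b,y)$. Drawing $y\sim\mathcal M_{a+b}$ and applying either kernel gives a joint law within $\nu$ of $\mathcal P(a,b)$.

Let $a'=a+\mathbf e_r$ and $b'=b-\mathbf e_r$ both lie in the allowed range. Let $f(y)\in[0,1]$ be the distance between $K_1(a',y)$ and $K_2(b,y)$. Both kernels apply to the input $(a',b)$, so $\mathbb E f\le2\nu$ under $\mathcal M_{a'+b}$. By differential privacy, $\mathbb Ef\le2e\nu+\delta$ under $\mathcal M_{a+b}$. Now use $K_2(b,\cdot)$ for the input $(a,b)$ and $K_1(a',\cdot)$ for the input $(a',b')$. The distance between $\mathcal P(a,b)$ and $\mathcal P(a',b')$ is at most
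$$2\nu+2e\nu+\delta\le8\nu+\delta.$$
Any two pairs with the same sum are joined by at most $Rn/2$ such moves. Their laws are therefore within $\zeta=Rn(8\nu+\delta)/2$, and the hypothesis gives $\zeta\log L\le1/2$.

*The inputs are correlated given the transcript.* Let the count vectors $U_1,U_2$ be independent and uniform, and set $S=U_1+U_2$. Couple $\Pi$ with a variable $\Pi'$ whose law given $(U_1,U_2)$ depends only on $S$, so that $\Pr[\Pi\ne\Pi']\le\zeta$. Conditioning on the indicator of $\Pi\ne\Pi'$ gives
$$H(U_1\mid S)=H(U_1\mid S,\Pi')\le1+\zeta R\log L+H(U_1\mid S,\Pi).$$
Also $H(U_1\mid S)=2R\log L-H(S)\ge R(\log L-1)$. By Lemma 8 applied to each coordinate, $H(S\mid\Pi)\le R\log(2e(1+\alpha))$. Lemma 7 now yields
$$\begin{aligned}
T\log q&\ge H(U_1\mid\Pi)-H(U_1\mid U_2,\Pi)\\
&\ge H(U_1\mid S,\Pi)-H(S\mid\Pi)\\
&\ge R\bigl(\log L-\tfrac52-\log(2e(1+\alpha))\bigr).
\end{aligned}$$
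The theorem follows from $L\ge n/2$ and $2^{9/2}e<62$. ∎

**Proof of Theorem 4.** Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Group $j$ contains $Pv_j$ and $k$ clients, who all hold the same vector $U_j\in\{0,1\}^R$. The vectors $U_j$ are independent and uniform. The verifier and the remaining clients, with zero inputs, join group 1.

Let $W_r$ consist of $\Pi$ and all bits $U_{jr'}$ with $r'<r$. By Lemma 7, the chain rule, and the fact that conditioning reduces entropy,
$$T\log q\ge\sum_{r=1}^R\mathrm{TC}(U_{1r},\dots,U_{mr}\mid W_r).$$
We fix $r$ and bound its term.

*Most bits remain uncertain.* The complement of group $j$ is admissible and sees $\Pi$. Let $P_0,P_1$ be the laws of $W_r$ given $U_{jr}=0$ and $U_{jr}=1$. Apply group privacy to the $k$ entries and average over the other bits. This gives $P_1(A)\le eP_0(A)+\delta'$ for every event $A$, and the same with $P_0,P_1$ exchanged, where $\delta'=ek\delta$.

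For $A=\{w:P_1(w)>6P_0(w)\}$, it follows that $P_0(A)\le P_1(A)\le\delta'/(1-e/6)\le2\delta'$. By symmetry, $\pi_j=\Pr[U_{jr}=1\mid W_r]$ lies outside $[1/7,6/7]$ with probability at most
$$4\delta'\le11\delta/\epsilon\le1/\log m.$$
Let $J$ count the indices $j$ with $\pi_j\in[1/7,6/7]$. Then $\mathbb EJ\ge m(1-1/\log m)$.

*Independent bits would have a spread-out sum.* Given $W_r$, let $\tilde S$ be a sum of independent $\mathrm{Bernoulli}(\pi_j)$ bits. Its variance is $v\ge6J/49$. For $|\theta|\le\pi$, its characteristic function has modulus at most $e^{-2v\sin^2(\theta/2)}\le e^{-2v\theta^2/\pi^2}$. If $J\ge1$, Fourier inversion bounds every atom of $\tilde S$ by $\sqrt{\pi/(8v)}\le2/\sqrt J$. So for all $J\ge0$, every atom is at most $\sqrt{8/(1+J)}$.

*The true sum is concentrated.* The sum $S=\sum_jU_{jr}$ equals $Q_r/k$, and the output estimates it with expected error at most $\alpha/k\le2\epsilon\alpha$. By Lemma 8, $H(S\mid W_r)\le\log(4e(1+\epsilon\alpha))$.

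By data processing, the total correlation is at least the expected divergence of the conditional law of $S$ from that of $\tilde S$. Concavity gives $\log(1+J)\ge(J/m)\log m$. Therefore
$$\begin{aligned}
\mathrm{TC}(U_{1r},\dots,U_{mr}\mid W_r)&\ge\tfrac12\,\mathbb E\log(1+J)-\tfrac32-H(S\mid W_r)\\
&\ge\tfrac12\log m-2-\log(4e(1+\epsilon\alpha)).
\end{aligned}$$
Summing over $r$ and using $16e<44$ completes the proof. ∎

**Proof of Corollary 2.** Take $\sigma=\lceil\log^2\kappa\rceil$. Then $\Lambda=O(\log n)$ and $\log^3\sigma=o(\log n)$. If $\epsilon$ is constant, the first term of the minimum in $\beta$ is $O(\log n)$. In the other regime, $t\log\sigma=O(\log n)$ and $m$ is constant, so the second term is $O(\log n)$. Since $\sigma^4\beta=o(\kappa)$, Theorem 2 gives $T=O(\lceil R\log n/\kappa\rceil)$. By the simulatability and error bounds of Theorem 1, which do not use binding, **P-VLM** belongs to the stated class.

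Conversely, every protocol in the class satisfies the hypothesis of Theorem 3 for large $\kappa$, with $\alpha=O(1/\epsilon)=n^{o(1)}$. So $T\ge(1-o(1))R\log n/\kappa>0$. Since $T$ is an integer, $T=\Omega(\lceil R\log n/\kappa\rceil)$. ∎
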